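\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\im}{Im}

\title{How well can stable predictive distributions learn?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berti, Dreassi, Leisen, Pratelli and Rigo introduced predictive distributions $\sigma_n$ which are symmetric $\gamma$-stable, have non-random scale, and make the data conditionally identically distributed (c.i.d.). We let location and scale depend arbitrarily on the past, retain the c.i.d.\ requirement, and test the predictives on i.i.d.\ data from a symmetric $\gamma$-stable law $\lambda$. If $\gamma=2$, consistency is possible at one variance only. If $\gamma=1$, an explicit recursion is asymptotically efficient and satisfies $E\norm{\sigma_n-\lambda}^k=O(n^{-k/2})$ for all $k$, where $\norm{\cdot}$ is total variation. For every other $\gamma\in(0,2)$, the best exponent $\alpha$ such that $E\norm{\sigma_n-\lambda}^k=O(n^{-\alpha})$ for all $\lambda$ is $\min(k/2,2)$. For these $\gamma$, moreover, given a regularly varying $R_n\to0$, the probability of an error larger than $\epsilon$ after time $n$ can be made $O(R_n)$, for all $\lambda$ and $\epsilon$, if and only if $\sum_n\sqrt{R_n/n}=\infty$. The lower bounds apply to every such strategy, recursive or not, outside a countable set of laws $\lambda$.

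\medskip\noindent
\emph{MSC2020:} Primary 62F15, 62M20, 60G25; secondary 60E07, 62L20.

\noindent
\emph{Keywords:} Conditional identity in distribution, Lower bound, Predictive distribution, Recursive estimation, Stable law, Total variation distance.
\end{abstract}

\section{Introduction}

A forecaster observes real random variables $X_1,X_2,\ldots$, realized as the coordinates of $\R^\infty$. Having seen $(X_1,\ldots,X_n)=x$, she announces a probability measure $\sigma_n(x)$ for $X_{n+1}$. The sequence $\sigma=(\sigma_n:n\ge0)$, assumed measurable in $x$, is her \emph{strategy}. It determines a unique law $P_\sigma$ for the data, so that no prior is needed.

In \cite{BDLPR}, a strategy is asked to meet two conditions:
\begin{itemize}
\item[(i)] under $P_\sigma$, the data are conditionally identically distributed (c.i.d.);
\item[(ii)] $\sigma_{n+1}$ can be computed recursively from $\sigma_n$ and $X_{n+1}$.
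\end{itemize}
One of the two main constructions in that paper has symmetric $\gamma$-stable predictives, with $\gamma\in(0,2]$ fixed. The location of $\sigma_n$ is a weighted sum of the observations, and its scale is a decreasing sequence of constants. How to choose among strategies is listed there as a topic for further research. Here we determine how much can be achieved by \emph{any} strategy with $\gamma$-stable predictives that satisfies (i).

\subsection{Motivations}

A forecaster who announces stable laws should at least do well when the data are i.i.d.\ stable. The strategies of \cite{BDLPR} cannot learn an unknown scale. If $\gamma\le1$, they cannot learn the location either (Example \ref{ex:old}). It is not clear a priori whether this is due to their particular form or to condition (i).

The later literature usually gives up either (i) or the parametric form of the predictives. Copula updates \cite{HMW,FHW,BW} satisfy (i), but in general they leave any given parametric family. The plug-in rules of \cite{HW,FY} stay in the family, but they make the parameter, and not the predictive, a martingale. The rules of \cite{GLPR}, driven by sample means and variances, do not impose (i) either, and approximate versions of (i) are studied in \cite{BC}. See \cite{survey} for a review. We know of no earlier lower bound on the cost of keeping both requirements.

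\subsection{Stable strategies}

Let $Z$ have characteristic function $\exp(-\tau\abs{t}^\gamma)$. The constant $\tau>0$ only fixes the unit of scale, and we choose it so that
\begin{equation}\label{norm}
E\{(1+Z^2)^{-1}\}=1/2.
\end{equation}
For $\gamma=1$, this makes $Z$ standard Cauchy. Let $\HH$ be the upper half-plane. For $z=a+is\in\HH$, write $\lambda_z$ for the law of $a+sZ$. We call $\sigma$ \emph{stable} if
\[
\sigma_n(x)=\lambda_{z_n(x)}\quad\text{for some measurable maps }z_n:\R^n\to\HH.
\]
For $\theta\in\HH$, let $Q_\theta$ be the law under which the $X_n$ are i.i.d.\ $\lambda_\theta$, and let $E_\theta$ be the corresponding expectation. With $\norm{\cdot}$ the total variation distance, put
\[
e_n=\norm{\sigma_n-\lambda_\theta}\qquad\text{and}\qquad
r_n(\theta,\epsilon)=Q_\theta\Bigl(\sup_{j\ge n}e_j>\epsilon\Bigr).
\]
The strategy is \emph{consistent} at $\theta$ if $e_n\to0$ in $Q_\theta$-probability. It is \emph{root-$n$ consistent} at $\theta$ if $\sqrt n\,e_n$ is bounded in $Q_\theta$-probability.

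\subsection{Our contribution}

For stable strategies satisfying (i), there are three regimes.

\medskip\noindent
\textbf{Gaussian case.} If $\gamma=2$, no such strategy is consistent at two different variances (Theorem \ref{th:gauss}). This case is elementary.

\medskip\noindent
\textbf{Cauchy case.} If $\gamma=1$, there is no asymptotic cost. Writing $z_n=a_n+is_n$ and $\kappa_n=(n+3)/(n+1)$, let
\begin{equation}\label{cauchy}
a_{n+1}=a_n+\frac{(\kappa_n^2-1)\,s_n^2\,(X_{n+1}-a_n)}{(X_{n+1}-a_n)^2+\kappa_n^2s_n^2},
\qquad
s_{n+1}=\kappa_ns_n\,\frac{(X_{n+1}-a_n)^2+s_n^2}{(X_{n+1}-a_n)^2+\kappa_n^2s_n^2}.
\end{equation}
This strategy satisfies (i) and (ii) exactly. It is asymptotically efficient, one of its risks is known in closed form for each $n$, and $E_\theta(e_n^k)=O(n^{-k/2})$ for all $k>0$ (Theorem \ref{th:cauchy}).

\medskip\noindent
\textbf{All other indices.} If $\gamma\notin\{1,2\}$, learning is possible, but it forces occasional large errors. This is the main result. There is $\epsilon>0$ such that every stable strategy satisfying (i) has
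\begin{equation}\label{test}
\sum_n\sqrt{r_n(\theta,\epsilon)/n}=\infty
\end{equation}
at all but countably many of the points $\theta$ where it is consistent (Theorem \ref{th:lower}). No restriction is placed on memory or computation, and knowing the scale does not help. The bound is sharp in three ways.
\begin{itemize}
\item Among strategies that are root-$n$ consistent at all $\theta$, the best order of $r_n$ is $1/n$. It is attained by a strategy satisfying (ii) (Theorems \ref{th:lower} and \ref{th:rec}).
\item The rate $E_\theta(e_n^k)=O(n^{-k/2})$ can be attained at all $\theta$ if and only if $k\le4$ (Corollary \ref{cor:mom}).
\item Every regularly varying rate allowed by \eqref{test} is attained, up to constants, by a strategy that also stores an auxiliary estimate (Theorem \ref{th:test}).
\end{itemize}
These limitations are due to (i). Without it, a simple recursion has $r_n=O(n^{-k})$ for all $k$ (Example \ref{ex:free}).

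The lower bound rests on the fact that $1$, $t^\gamma$, $t^2$ and $t^{2\gamma}$ are linearly independent exactly when $\gamma\notin\{1,2\}$. This implies that a small c.i.d.\ update, of size $w$, must be paid for by a large jump with probability at least of order $w^2$. Exploiting the freedom in the Taylor coefficients of solutions to a nonlocal equation is an idea we take from \cite{DSV}. The upper bounds use the hyperbolic geometry of the Cauchy family \cite{McC,Sev}, the conformal barycenter \cite{DE}, and stochastic gradient steps along geodesics \cite{Bon}. The mean value argument behind \eqref{cauchy} is the one underlying the walk on spheres \cite{Mul}.

\section{Preliminaries}

\subsection{Notation and facts on stable laws}

Let $\F_n$ be the $\sigma$-field generated by $X_1,\ldots,X_n$. The letters $c,C$ denote positive constants, which may change from line to line and depend only on $\gamma$ unless otherwise stated. Constants implied by $O(\cdot)$ as $n\to\infty$ may also depend on $\theta$, $\epsilon$, $k$ and the strategy.

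Let $p_z$ be the density of $\lambda_z$, and let $p=p_i$. For $\gamma<2$, the density $p$ is smooth, even, and decreasing on $[0,\infty)$. Moreover $p(y)\ge c(1+\abs y)^{-1-\gamma}$, and $\abs{p^{(j)}(y)}\le C(1+\abs y)^{-1-\gamma-j}$ for $j=0,1,2$; see \cite[Ch.~2]{Zol}. Hence, for $z$ in a compact subset of $\HH$, with constants depending on that set,
\begin{equation}\label{dens}
c\,p\le p_z\le C\,p\qquad\text{and}\qquad\abs{\nabla_zp_z}+\abs{\nabla_z^2p_z}\le C\,p .
\end{equation}
The hyperbolic distance $d$ on $\HH$ is given by
\[
\cosh d(z,\theta)=1+\frac{\abs{z-\theta}^2}{2\im z\,\im\theta}.
\]
Both $d(z,\theta)$ and $\norm{\lambda_z-\lambda_\theta}$ are invariant under increasing affine maps. So \eqref{dens} gives $\norm{\lambda_z-\lambda_\theta}\le C\min\{1,d(z,\theta)\}$ for $\gamma<2$. For every $\gamma$, by convergence of types, $\norm{\lambda_z-\lambda_\theta}\to0$ implies $z\to\theta$.

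We need two standard lemmas, in the spirit of \cite{LC} and \cite{Chu} respectively.

\begin{lem}\label{lem:super}
Let $\gamma<2$. For any measurable maps $z_n$, there are at most countably many $\theta$ such that $\sqrt n\,(z_n-\theta)\to0$ in $Q_\theta$-probability.
\end{lem}

\begin{proof}
Fix a compact rectangle $K\subset\HH$. By \eqref{dens}, the $\chi^2$ divergence between $\lambda_\theta$ and $\lambda_{\theta'}$ is at most a constant times $\abs{\theta-\theta'}^2$ on $K$. Hence there is $\delta>0$ such that $\norm{\lambda_\theta^n-\lambda_{\theta'}^n}\le1/4$ whenever $\theta,\theta'\in K$ and $\abs{\theta-\theta'}\le\delta/\sqrt n$. Let $K_j$ be the set of $\theta\in K$ with
\[
Q_\theta\bigl(\abs{z_n-\theta}\le\delta/(4\sqrt n)\bigr)\ge3/4\quad\text{for all }n\ge j.
\]
Suppose two distinct points of $K_j$ are within $\delta/\sqrt j$. Then their distance lies in $(\delta/(2\sqrt n),\delta/\sqrt n]$ for some $n\ge j$. The two events above are then disjoint, so that $\norm{\lambda_\theta^n-\lambda_{\theta'}^n}\ge1/2$, a contradiction. Thus each $K_j$ is finite.
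\end{proof}

\begin{lem}\label{lem:chung}
Let $m\ge A>k\ge1$ and $B\ge0$. If $y_l\ge0$ and
\[
y_{l+1}\le\Bigl(1-\frac A{m+l}\Bigr)y_l+\frac B{(m+l)^{k+1}}\quad\text{for all }l\ge0,
\]
then $y_l\le\max\{m^ky_0,\,B/(A-k)\}\,(m+l)^{-k}$.
\end{lem}

\begin{proof}
Use induction and the inequality $(x+1)^{-k}\ge x^{-k}(1-k/x)$.
\end{proof}

\subsection{Conditional identity in distribution}

Following \cite{BPR04}, the data are c.i.d.\ if, for each $n\ge0$, all the $X_j$ with $j>n$ have the same conditional law given $\F_n$. When this holds under $P_\sigma$, we call $\sigma$ itself c.i.d. By \cite[Th.~3.1]{BPR12}, a stable strategy is c.i.d.\ if and only if
\begin{equation}\label{cid}
\lambda_{z_n(x)}=\int\lambda_{z_{n+1}(x,y)}\,\lambda_{z_n(x)}(dy)
\end{equation}
for all $n\ge0$ and $P_\sigma$-almost all $x\in\R^n$. Since stable densities are positive, $P_\sigma$ and all the $Q_\theta$ are equivalent on $\F_n$. So \eqref{cid} also holds $Q_\theta$-a.s.

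\begin{ex}\label{ex:old}\textbf{(The strategies of \cite{BDLPR}).}
Their scale is non-random, so they are consistent at one scale at most. Their location is $\sum_{j\le n}c_{n,j}X_j$, where the $c_{n,j}\ge0$ are constants with $\inf_{n\ge1}\sum_jc_{n,j}>0$. Under $Q_\theta$, this sum is stable with scale $\im\theta\,(\sum_jc_{n,j}^\gamma)^{1/\gamma}$. If $\gamma\le1$, that scale stays away from $0$, and consistency fails everywhere. If $1<\gamma<2$, it is at least of order $n^{1/\gamma-1}$ by H\"older's inequality, and root-$n$ consistency fails everywhere.
\end{ex}

\section{Lower bounds}

\begin{thm}\label{th:gauss}
Let $\gamma=2$. If a c.i.d.\ stable strategy is consistent at $\theta$ and at $\theta'$, then $\im\theta=\im\theta'$.
\end{thm}

\begin{proof}
Write $z_n=a_n+is_n$. Taking moment generating functions in \eqref{cid} gives
\[
\int\exp\bigl\{t(a_{n+1}-a_n)+\tau t^2(s_{n+1}^2-s_n^2)\bigr\}\,\lambda_{z_n}(dy)=1\quad\text{for all }t\in\R.
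\]
Letting $t\to\infty$, Fatou's lemma yields $s_{n+1}\le s_n$ Lebesgue-a.e. Consistency at $\theta$ then forces $s_n\ge\im\theta$ Lebesgue-a.e., for each $n$. Hence $\im\theta'\ge\im\theta$, and the roles of $\theta$ and $\theta'$ can be exchanged.
\end{proof}

For $\gamma\notin\{1,2\}$, the key point is that a stable law is not a nontrivial mixture of nearby stable laws. The next lemma is a quantitative form of this.

\begin{lem}\label{lem:jump}
Let $\gamma\in(0,2)\setminus\{1\}$. There are a compact neighborhood $K$ of $i$ and a bounded continuous $f:\R\to\R^2$ such that $\Phi(z)=\int f\,d\lambda_z$ has the following properties.
\begin{itemize}
\item[(a)] $c\abs{z-i}\le\abs{\Phi(z)}\le C\abs{z-i}$ for $z\in K$.
\item[(b)] If $z\in K$ and $\lambda_z=\int\lambda_\zeta\,\pi(d\zeta)$ for a probability measure $\pi$ on $\HH$, then
\[
\int\abs{\Phi(\zeta)-\Phi(z)}^2\,\pi(d\zeta)\le C\,\pi(K^c).
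\]
\end{itemize}
\end{lem}

\begin{proof}
For $z=a+is$, use the coordinates $(a,b)$ with $b=\tau(s^\gamma-1)$, so that $i$ is the origin. For $t>0$, the integrals of $e^{\tau t^\gamma}\cos(ty)$ and $e^{\tau t^\gamma}\sin(ty)$ with respect to $\lambda_z(dy)$ are $e^{-bt^\gamma}\cos(ta)$ and $e^{-bt^\gamma}\sin(ta)$. Their second order Taylor polynomials at the origin are
\[
1-t^\gamma b-\tfrac12t^2a^2+\tfrac12t^{2\gamma}b^2\qquad\text{and}\qquad ta-t^{1+\gamma}ab.
\]
The exponents $0,\gamma,2,2\gamma$ are distinct, and so are $1,1+\gamma$. Therefore, as $t$ varies, these polynomials span all polynomials in $(a,b)$ of degree at most two. We can thus find finite trigonometric sums $f:\R\to\R^2$ and $g:\R\to\R$ such that
\[
\Phi(z)=(a,b)+O\bigl(\abs{z-i}^3\bigr)\qquad\text{and}\qquad
\Psi(z):=\int g\,d\lambda_z=2(a^2+b^2)+O\bigl(\abs{z-i}^3\bigr).
\]
Near $i$, the map $\Phi$ is a diffeomorphism and $\Psi=H\circ\Phi$, where $H$ is smooth and has Hessian $4I$ at $0$. Take a small closed disc around $0$ on which the Hessian of $H$ is at least $2I$. Let $K$ be the image of this disc under the local inverse of $\Phi$. Then (a) holds.

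For $z\in K$ and all $\zeta\in\HH$,
\[
\abs{\Phi(\zeta)-\Phi(z)}^2\le\Psi(\zeta)-\Psi(z)-\nabla H(\Phi(z))\cdot\bigl(\Phi(\zeta)-\Phi(z)\bigr)+C\,1_{K^c}(\zeta).
\]
If $\zeta\in K$, this is Taylor's formula on the disc. If $\zeta\notin K$, it holds because $\Phi$ and $\Psi$ are bounded on $\HH$. To get (b), integrate with respect to $\pi$ and use $\int\Phi\,d\pi=\Phi(z)$ and $\int\Psi\,d\pi=\Psi(z)$.
\end{proof}

\begin{thm}\label{th:lower}
Let $\gamma\in(0,2)\setminus\{1\}$. There is $\epsilon=\epsilon(\gamma)>0$ with the following property. For every c.i.d.\ stable strategy, and all $\theta$ outside a countable set depending on the strategy:
\begin{itemize}
\item[(a)] if the strategy is consistent at $\theta$, then $\sum_n\sqrt{r_n(\theta,\epsilon)/n}=\infty$;
\item[(b)] if it is root-$n$ consistent at $\theta$, then $\limsup_nn\,r_n(\theta,\epsilon)>0$.
\end{itemize}
\end{thm}

\begin{proof}
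Take $K$ and $\Phi$ from Lemma \ref{lem:jump}, and $\epsilon$ such that $\norm{\lambda_z-\lambda_i}\le\epsilon$ implies $z\in K$. Suppose that (a) or (b) fails at $\theta$. By Lemma \ref{lem:super}, it is enough to show that $\sqrt n\,(z_n-\theta)\to0$ in $Q_\theta$-probability. Applying an affine map to the data and to the strategy, we may assume $\theta=i$. Write $r_n=r_n(i,\epsilon)$ and $\Phi_n=\Phi(z_n)$.

In both cases $nr_n\to0$. Indeed, if the series in (a) converges, then $\sum_k\sqrt{2^kr_{2^k}}<\infty$, because $r_n$ is nonincreasing.

\smallskip
\emph{Step 1: the updates are small.} Fix $j\ge1$. For $n\ge j$, let $G_n=\{z_j,\ldots,z_n\in K\}$, $G=\bigcap_nG_n$, and
\[
v_n=1_{G_n}\int\bigl\lvert\Phi(z_{n+1}(x,y))-\Phi_n\bigr\rvert^2\,\lambda_{z_n}(dy),\qquad x=(X_1,\ldots,X_n).
\]
By \eqref{cid}, Lemma \ref{lem:jump}(b) and \eqref{dens},
\[
v_n\le C\,1_{G_n}\,\lambda_{z_n}\{y:z_{n+1}(x,y)\notin K\}\le C\,Q_\theta(G_n\setminus G_{n+1}\mid\F_n).
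\]
The events $G_l\setminus G_{l+1}$ are disjoint. Summing over $l$, and then using the Cauchy--Schwarz inequality, we get for $j\le n<n'$
\begin{equation}\label{budget}
\sum_{l\ge n}E_\theta(v_l)\le Cr_n\qquad\text{and}\qquad E_\theta\sum_{l=n}^{n'-1}\sqrt{v_l}\le C\sqrt{n'r_n}.
\end{equation}

\emph{Step 2: small updates cannot correct an error.} Write $1_{G_n}(\Phi_{n+1}-\Phi_n)=b_n+\xi_n$, where $b_n$ is the $Q_\theta$-conditional mean given $\F_n$. By \eqref{cid}, the increment has mean zero under $\lambda_{z_n}$. Hence
\[
b_n=1_{G_n}\int\bigl\{\Phi(z_{n+1}(x,y))-\Phi_n\bigr\}\Bigl(\frac{p(y)}{p_{z_n}(y)}-1\Bigr)\lambda_{z_n}(dy).
\]
For $z\in K$, we have $\abs{p/p_z-1}\le C\abs{z-i}\le C\abs{\Phi(z)}$. So $\abs{b_n}\le C_0\sqrt{v_n}\,\abs{\Phi_n}$ for a constant $C_0$. Also $E_\theta\abs{\xi_n}^2\le C\,E_\theta(v_n)$, by \eqref{dens}. Doob's inequality and \eqref{budget} give
\[
E_\theta(M_n^2)\le Cr_n,\qquad\text{where }M_n=\sup_{n\le l\le l'}\bigl\lvert\xi_l+\cdots+\xi_{l'}\bigr\rvert.
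\]
In particular, $\sqrt n\,M_n\to0$ in probability. On $G$, summing the increments backwards from $n'$ yields
\[
\max_{n\le l\le n'}\abs{\Phi_l}\le\abs{\Phi_{n'}}+C_0\max_{n\le l\le n'}\abs{\Phi_l}\sum_{l=n}^{n'-1}\sqrt{v_l}+M_n.
\]
Therefore
\begin{equation}\label{back}
\abs{\Phi_n}\le2\abs{\Phi_{n'}}+2M_n\qquad\text{on }G\cap\Bigl\{\sum_{l=n}^{n'-1}\sqrt{v_l}\le\frac1{2C_0}\Bigr\}.
\end{equation}

\emph{Step 3: conclusion.} Suppose (a) fails. Applying \eqref{budget} to dyadic blocks shows that $\sum_l\sqrt{v_l}<\infty$ a.s. By consistency, $\Phi_{n'}\to0$ a.s.\ along a subsequence. So \eqref{back} gives $\abs{\Phi_n}\le2M_n$ for all large $n$, a.s.\ on $G$.

Suppose instead that (b) fails. Take $n'=qn$, with $q\ge2$ a fixed integer. By \eqref{budget}, the sum in \eqref{back} tends to $0$ in probability. So, on $G$ and outside an event of vanishing probability,
\[
\sqrt n\,\abs{\Phi_n}\le2q^{-1/2}\sqrt{qn}\,\abs{\Phi_{qn}}+2\sqrt n\,M_n.
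\]
The sequence $\sqrt n\,\abs{\Phi_n}$ is bounded in probability, since $\abs{\Phi_n}\le Ce_n$, and $q$ is arbitrarily large.

In both cases, $1_G\sqrt n\,\Phi_n\to0$ in probability. Finally, $Q_\theta(G^c)\le r_j$ tends to $0$ as $j\to\infty$, and Lemma \ref{lem:jump}(a) gives $\sqrt n\,(z_n-i)\to0$ in probability.
\end{proof}

Some exceptional set is unavoidable, as a constant strategy shows. Since the set is countable, it cannot contain a horizontal line. So the theorem is also a lower bound for learning the location when the scale is known.

\section{Predictions along geodesics}

In this section, $\gamma<2$. The map $\omega_z(\zeta)=(\zeta-z)/(\zeta-\bar z)$ is an isometry from $\HH$ onto the Poincar\'e disc. It sends $z$ to $0$ and $\R$ into the unit circle. For $y\in\R$ and $w>0$, define $g_w(z,y)\in\HH$ by
\begin{equation}\label{geo}
\omega_z\bigl(g_w(z,y)\bigr)=\tanh(w/2)\,\omega_z(y).
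\end{equation}
Thus $g_w(z,y)$ is reached by moving a distance $w$ from $z$ along the geodesic ray that ends at $y$. The isometry $\zeta\mapsto1/(y-\zeta)$ of $\HH$ makes this ray vertical, and the move then multiplies the imaginary part by $e^w$. Undoing the isometry shows that \eqref{cauchy} is the recursion $z_{n+1}=g_{w_n}(z_n,X_{n+1})$ with $w_n=\log\kappa_n$.

Fix $\theta\in\HH$. Put $\rho=1$ if $\gamma=1$, and $\rho=\gamma/8$ otherwise. With $D=d(z,\theta)$, define
\[
L(z)=\log\cosh D,\qquad V(z)=e^{\rho L(z)}-1,\qquad W(z,y)=\tanh D\,\cos\phi,
\]
where $\phi$ is the angle at $z$ between the geodesics to $\theta$ and to $y$. We set $W=0$ if $z=\theta$. Note that $V\ge\rho L$ and $\norm{\lambda_z-\lambda_\theta}^2\le C\min\{1,D^2\}\le C\,V(z)$. By the hyperbolic law of cosines,
\begin{equation}\label{cos}
L(g_w(z,y))-L(z)=\log(\cosh w-W\sinh w)=-wW+O(w^2),
\end{equation}
where the last expression is uniform in $z,y,\theta$ and $w\le1$.

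\begin{lem}\label{lem:drift}
Let $Y\sim\lambda_\theta$. There are $c_0,\beta>0$, with $\beta=1$ if $\gamma=1$, such that
\begin{equation}\label{W}
E\{W(z,Y)\}\ge c_0\bigl(1-e^{-2L(z)}\bigr)
\end{equation}
and, for each integer $k\ge1$ and all $w\le\bar w_k$,
\begin{equation}\label{mom}
E\bigl\{V(g_w(z,Y))^k\bigr\}\le\bigl(1-\tfrac34k\beta w\bigr)V(z)^k+C_kw^{k+1}.
\end{equation}
The constants $c_0,\beta$ depend only on $\gamma$, and $\bar w_k,C_k>0$ only on $\gamma$ and $k$.
\end{lem}

\begin{proof}
Put $t=\tanh D$, so that $t^2=1-e^{-2L}$. Suppose $z\ne\theta$. Apply $\omega_\theta$ and a rotation, so that $\theta$, $z$ and $Y$ become $0$, $r=\tanh(D/2)$ and $e^{i\psi}$. The automorphism of the disc that exchanges $0$ and $r$ gives
\begin{equation}\label{aberr}
\cos\phi=\operatorname{Re}\frac{r-e^{i\psi}}{1-re^{i\psi}}=\frac{t-\cos\psi}{1-t\cos\psi}=-\cos\psi+\frac{t\sin^2\psi}{1-t\cos\psi}.
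\end{equation}
Now $\omega_\theta(Y)$ has the law of $\omega_i(Z)=(Z^2-1-2iZ)/(1+Z^2)$. This law has mean zero, by symmetry and \eqref{norm}. It is also diffuse. Hence $E\cos\psi=0$, and $E\sin^2\psi\ge2c_0$ for some $c_0>0$, uniformly over rotations. So $E\cos\phi\ge c_0t$, which is \eqref{W}.

Write $V=V(z)$. Since $t^2=1-(1+V)^{-2/\rho}$, we have $V\le(1+V)t^2\le2V/\rho$. Therefore $\rho(1+V)E(W)\ge\beta V$ with $\beta=\rho c_0$. If $\gamma=1$, then $\psi$ is uniform, and the first expression in \eqref{aberr} gives $E\cos\phi=r$. In that case
\begin{equation}\label{exact}
(1+V)\,E(W)=\sinh D\,\tanh(D/2)=V,
\end{equation}
and we may take $\beta=1$.

Let $\Delta=V(g_w(z,Y))-V$ and $w\le1$. By \eqref{cos}, $\Delta=-\rho w(1+V)W+O(w^2(1+V))$. Since $\abs W\le t$, it follows that
\[
E(\Delta)\le-\beta wV+Cw^2(1+V),\qquad\Delta^2\le Cw^2(V+V^2+w^2),\qquad\abs\Delta\le C(V+w).
\]
For $k\ge2$, Taylor's formula gives $(V+\Delta)^k\le V^k+kV^{k-1}\Delta+C_k\Delta^2(V+\abs\Delta)^{k-2}$. Thus, for every $k\ge1$,
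\[
E(V+\Delta)^k\le(1-k\beta w)V^k+C_kw^2\bigl\{(V+w)^{k-1}+(V+w)^k\bigr\}.
\]
By Young's inequality, $w^2V^{k-1}\le\eta\,wV^k+C_{k,\eta}\,w^{k+1}$ for any $\eta>0$. Taking $\eta$ and $w$ small gives \eqref{mom}.
\end{proof}

\begin{thm}\label{th:cauchy}
Let $\gamma=1$ and $z_0\in\HH$. The strategy \eqref{cauchy} is c.i.d. For every $\theta\in\HH$ and $n\ge0$,
\begin{equation}\label{risk}
E_\theta\Bigl(\frac{\abs{z_n-\theta}^2}{2\im z_n\im\theta}\Bigr)=\frac{2}{(n+1)(n+2)}\Bigl(n+\sum_{j=1}^n\frac1j+\frac{\abs{z_0-\theta}^2}{2\im z_0\im\theta}\Bigr).
\end{equation}
Moreover, $E_\theta(e_n^k)=O(n^{-k/2})$ and $r_n(\theta,\epsilon)=O(n^{-k})$ for all $k>0$ and $\epsilon>0$.
\end{thm}

\begin{proof}
If $Y\sim\lambda_z$, then $\omega_z(Y)$ is uniform on the unit circle. By \eqref{geo}, $\omega_z(g_w(z,Y))$ is uniform on a circle centered at $0$. For fixed $v\in\R$, the function $\zeta\mapsto p_\zeta(v)=\pi^{-1}\im\{1/(v-\zeta)\}$ is harmonic, and it remains so after composition with $\omega_z^{-1}$. By the mean value property, $E\{p_{g_w(z,Y)}(v)\}=p_z(v)$. This is \eqref{cid}.

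The left side of \eqref{risk} is $y_n=E_\theta\{V(z_n)\}$. By \eqref{cos} and \eqref{exact}, $y_{n+1}=e^{-w_n}y_n+\cosh w_n-1$. Since $e^{w_n}=(n+3)/(n+1)$, this reads
\[
(n+2)(n+3)\,y_{n+1}=(n+1)(n+2)\,y_n+2+\frac2{n+1},
\]
and \eqref{risk} follows by summation.

Finally, $2/(n+3)\le w_n\le2/(n+1)$, and each $V(z_n)$ is bounded. Apply \eqref{mom} and Lemma \ref{lem:chung} with $A=3k/2$, starting from a large time. This gives $E_\theta\{V(z_n)^k\}=O(n^{-k})$ for each integer $k$. The last claims follow from $e_n^2\le CV(z_n)$, Markov's inequality and a union bound.
\end{proof}

Near $\theta$, the loss in \eqref{risk} agrees to second order with the quadratic form of the Fisher information, which is $\abs{z-\theta}^2/(2(\im\theta)^2)$. The local asymptotic minimax bound for $n$ times the risk is therefore $2$; see \cite[Ch.~8]{vdV}. By \eqref{risk}, the strategy attains this value locally uniformly in $\theta$. This is the sense in which it is efficient.

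\begin{ex}\label{ex:free}\textbf{(Dropping condition (i)).}
For any $\gamma<2$, take $m\ge3$ with $2/(\beta m)\le\bar w_2$, fix $\hat z_0\in\HH$, and let
\[
\hat z_{n+1}=g_{w_n}(\hat z_n,X_{n+1}),\qquad w_n=\frac2{\beta(m+n)}.
\]
As in the last proof, $E_\theta\{V(\hat z_n)^k\}=O(n^{-k})$ for each integer $k$. So the predictives $\lambda_{\hat z_n}$ have $E_\theta(e_n^k)=O(n^{-k/2})$ and $r_n(\theta,\epsilon)=O(n^{-k})$ for all $k$. By Theorem \ref{th:lower}, they are not c.i.d.\ unless $\gamma=1$.
\end{ex}

\section{Attaining the lower bounds}

From now on, $\gamma\in(0,2)\setminus\{1\}$.

\subsection{Restoring conditional identity in distribution}

We modify $g_w$ on a set of observations of probability of order $w^2$. There, the predictive shrinks its scale and moves to a new location, much as in one step of the strategies of \cite{BDLPR}. The law of the new location is chosen to cancel the error in \eqref{cid}. The set is periodic, so that its probability is also small under the true law.

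\begin{lem}\label{lem:corr}
There are $M,\bar w>0$, depending only on $\gamma$, with the following property. For $z\in\HH$, $0<w\le\bar w$ and $0<h\le\im z$, let $U(y)$ be the fractional part of $y/h$ and let
\[
B=\{y:0<U(y)<Mw^2\}.
\]
There is a map $\tilde g_{w,h}(z,y)\in\HH$, jointly measurable and equal to $g_w(z,y)$ for $y\notin B$, such that
\begin{equation}\label{bal}
\int\lambda_{\tilde g_{w,h}(z,y)}\,\lambda_z(dy)=\lambda_z
\end{equation}
and, for all $\theta\in\HH$ and $k=0,1,2$,
\begin{equation}\label{cost}
\int_B\bigl\{1+V(\tilde g_{w,h}(z,y))\bigr\}^k\,\lambda_\theta(dy)\le C\Bigl(1+\frac h{\im\theta}\Bigr)w^2\,\{1+V(z)\}^k.
\end{equation}
\end{lem}

\begin{proof}
Under $\lambda_\zeta$, the density of $U$ on $(0,1)$ is a Riemann sum for $\int p$, with mesh $\delta=h/\im\zeta$. Since $p$ is unimodal, this sum is at most $1+2\delta p(0)$. It is at least $p(1)$ if $\delta\le1$. So, provided $Mw^2<1$, the number $\kappa=\lambda_z(B)$ satisfies
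\begin{equation}\label{kappa}
p(1)Mw^2\le\kappa\le CMw^2.
\end{equation}
Also, the law of $U$ under $\lambda_\theta$ is at most $C(1+h/\im\theta)$ times its law under $\lambda_z$.

Apply the increasing affine map sending $z$ to $i$ to all of $z,\theta,y,U,B$. Since $g_w$ commutes with this map, we may assume $z=i$. Let $s_0=2^{-1/\gamma}$. For $\zeta=a+is$ near $i$, let $p^*_\zeta$ be the stable density with location $a$ and scale $(s^\gamma-1/2)^{1/\gamma}$. By stability,
\begin{equation}\label{conv}
\lambda_\zeta=\int\lambda_{v+is_0}\,p_\zeta^*(v)\,dv.
\end{equation}
By \eqref{dens}, the first two derivatives of $p^*_\zeta$ in $\zeta$ are bounded by $Cp_i^*$ near $i$. By \eqref{geo}, $g_w(i,y)=i+iw\,\omega_i(y)+O(w^2)$, uniformly in $y$. Define
\[
\Gamma(v)=\int_{B^c}\bigl\{p^*_{g_w(i,y)}(v)-p^*_i(v)\bigr\}\,\lambda_i(dy).
\]
Since $\int\omega_i\,d\lambda_i=0$, we have $\abs{\int_{B^c}\omega_i\,d\lambda_i}\le\kappa$. Taylor's formula then gives, for small $w$,
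\[
\abs\Gamma\le C_1(w\kappa+w^2)\,p_i^*,
\]
with $C_1$ independent of $B$. Take $M=4C_1/p(1)$, and $\bar w\le1/(4C_1)$ small enough. Then $\abs\Gamma\le\kappa p_i^*/2$ by \eqref{kappa}. As $\int\Gamma=0$, the function $q=p_i^*-\Gamma/\kappa$ is a probability density lying between $p_i^*/2$ and $3p_i^*/2$.

Let $T$ be the increasing map that carries the law of $U$ under $\lambda_i(\cdot\mid B)$ to the density $q$. It is a quantile function composed with a distribution function, so it is jointly measurable in all the variables. For $y\in B$, put
\[
\tilde g_{w,h}(i,y)=T(U(y))+is_0.
\]
By construction,
\[
\int_{B^c}p^*_{g_w(i,y)}\,\lambda_i(dy)+\kappa q=(1-\kappa)p_i^*+\Gamma+\kappa q=p_i^*.
\]
Integrating $\lambda_{v+is_0}$ against both sides and using \eqref{conv} gives \eqref{bal}.

For \eqref{cost}, the triangle inequality gives
\[
\cosh d(v+is_0,\theta)\le2\cosh d(v+is_0,i)\cosh d(i,\theta)\le C(1+v^2)\cosh d(i,\theta).
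\]
Using the comparison between the two laws of $U$, the left side of \eqref{cost} is at most
\[
C(1+h/\im\theta)\,\kappa\,\{1+V(i)\}^k\int(1+v^2)^{2\rho}\,q(v)\,dv.
\]
The last integral is bounded, because $q\le3p_i^*/2$ and $4\rho=\gamma/2<\gamma$. Now use \eqref{kappa}.
\end{proof}

Reduce $\bar w$ so that $\bar w\le\min\{\bar w_1,\bar w_2,1/(2\beta)\}$. Given $z_0\in\HH$ and $\F_n$-measurable gains $w_n\in(0,\bar w]$, define
\begin{equation}\label{strat}
z_{n+1}=\tilde g_{w_n,h_n}(z_n,X_{n+1}),\qquad h_n=\min\{\im z_n,\,1/(n+1)\}.
\end{equation}
By \eqref{bal}, every such strategy is c.i.d. Say that a \emph{jump} occurs at time $n+1$ if $X_{n+1}$ falls in the corresponding set $B$, and call this event $J_{n+1}$. Write $V_n=V(z_n)$ and $L_n=L(z_n)$. By \eqref{mom} and \eqref{cost},
\begin{align}
E_\theta\bigl(V_{n+1}^k1_{J_{n+1}^c}\mid\F_n\bigr)&\le\bigl(1-\tfrac34k\beta w_n\bigr)V_n^k+Cw_n^{k+1},&&k=1,2,\label{nojump}\\
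E_\theta\bigl((1+V_{n+1})^k1_{J_{n+1}}\mid\F_n\bigr)&\le C\Bigl(1+\frac1{(n+1)\im\theta}\Bigr)w_n^2(1+V_n)^k,&&k=0,1,2.\label{jump}
\end{align}
In particular, each $E_\theta(V_n^2)$ is finite.

\subsection{Optimal rates}

\begin{thm}\label{th:rec}
Let $\gamma\in(0,2)\setminus\{1\}$.
\begin{itemize}
\item[(a)] There is a c.i.d.\ stable strategy, with $z_{n+1}$ a function of $(n,z_n,X_{n+1})$, such that $E_\theta(e_n^2)=O(1/n)$ and $r_n(\theta,\epsilon)=O(1/n)$ for all $\theta$ and $\epsilon>0$.
\item[(b)] There is a c.i.d.\ stable strategy, recursive in $z_n$ and one integer counter, such that $E_\theta(e_n^4)=O(n^{-2})$ for all $\theta$.
\end{itemize}
\end{thm}

\begin{proof}
Let $m\ge3$ satisfy $2/(\beta m)\le\bar w$.

(a) Use \eqref{strat} with $w_n=2/\{\beta(m+n)\}$. Adding \eqref{nojump} and \eqref{jump} with $k=1$ gives, for large $n$,
\[
E_\theta(V_{n+1}\mid\F_n)\le\Bigl(1-\frac5{4(m+n)}\Bigr)V_n+\frac C{(m+n)^2}.
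\]
So $E_\theta(V_n)=O(1/n)$ by Lemma \ref{lem:chung}. Moreover, from some time on, $V_n+C\sum_{j\ge n}(m+j)^{-2}$ is a nonnegative supermartingale with mean $O(1/n)$. Since $e_n^2\le CV_n$, the maximal inequality gives $r_n(\theta,\epsilon)=O(1/n)$.

(b) We restart the gains after each jump. Regard time $0$ as a jump time, let $l_n$ be the time elapsed since the last jump, and put $w_n=2/\{\beta(m+l_n)\}$. Let $J_{j,n}$ be the event that the last jump up to time $n$ occurs at $j$. Define
\[
u_j=E_\theta\{(1+V_j)^21_{J_j}\}.
\]
For fixed $j$, by \eqref{nojump}, the sequence $y_l=E_\theta(V_{j+l}^21_{J_{j,j+l}})$ satisfies
\[
y_0\le u_j,\qquad y_{l+1}\le\Bigl(1-\frac3{m+l}\Bigr)y_l+\frac{Cu_j}{(m+l)^3}.
\]
By Lemma \ref{lem:chung},
\begin{equation}\label{since}
E_\theta(V_n^21_{J_{j,n}})\le\frac{Cm^2u_j}{(m+n-j)^2}.
\end{equation}
In particular, $E_\theta\{(1+V_n)^21_{J_{j,n}}\}\le Cu_j$. So \eqref{jump} gives, for $n\ge1/\im\theta$,
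\[
u_{n+1}\le C_2\sum_{j=0}^n\frac{u_j}{(m+n-j)^2},
\]
where $C_2$ depends on neither $m$ nor $\theta$. From $(xy)^{-2}\le2(x+y)^{-2}(x^{-2}+y^{-2})$ we get
\begin{equation}\label{convol}
\sum_{j=0}^n\frac1{(m+j)^2(m+n-j)^2}\le\frac4{(m-1)(m+n+1)^2}.
\end{equation}
Choose $m\ge1+4C_2$. Then induction gives $u_n=O((m+n)^{-2})$. Summing \eqref{since} over $j$ and using \eqref{convol} again, we obtain $E_\theta(V_n^2)=O(n^{-2})$. Finally, $e_n^4\le CV_n^2$.
\end{proof}

\begin{cor}\label{cor:mom}
Let $\gamma\in(0,2)\setminus\{1\}$, $k>0$ and $\alpha>0$. A c.i.d.\ stable strategy with $E_\theta(e_n^k)=O(n^{-\alpha})$ for all $\theta$ exists if and only if $\alpha\le\min(k/2,2)$. If $\alpha$ is larger, no such strategy achieves this rate at uncountably many $\theta$.
\end{cor}

\begin{proof}
Sufficiency follows from Theorem \ref{th:rec}(b), using Jensen's inequality if $k<4$ and $e_n\le1$ if $k>4$.

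Suppose the rate holds at $\theta$. If $\alpha>k/2$, then $\sqrt n\,e_n\to0$ in probability. Hence $\sqrt n\,(z_n-\theta)\to0$ in probability, by Lemma \ref{lem:jump}(a) and affine invariance, and Lemma \ref{lem:super} applies. If $\alpha>2$, then the strategy is consistent at $\theta$ and $r_n(\theta,\epsilon)=O(n^{1-\alpha})$. So the series \eqref{test} converges, and Theorem \ref{th:lower}(a) applies.
\end{proof}

\subsection{The series test is exact}

By learning more slowly, the forecaster can make large errors slightly rarer than $1/n$. She can do so exactly to the extent that \eqref{test} permits.

\begin{thm}\label{th:test}
Let $\gamma\in(0,2)\setminus\{1\}$, and let $(R_n)$ be a positive regularly varying sequence with $R_n\to0$. There is a c.i.d.\ stable strategy such that $r_n(\theta,\epsilon)=O(R_n)$ for all $\theta\in\HH$ and $\epsilon>0$ if and only if
\[
\sum_n\sqrt{R_n/n}=\infty.
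\]
\end{thm}

\begin{proof}
Necessity follows from Theorem \ref{th:lower}(a). Suppose the series diverges. Then the index of regular variation is at least $-1$. If it is larger, Theorem \ref{th:rec}(a) suffices, so we assume it is $-1$.

Below, $N$ and $N'$ run over the powers of $2$. Then $R_{2N}/R_N\to1/2$, $NR_N=N^{o(1)}$, and $\sum_N\sqrt{NR_N}=\infty$. Also, $R_n$ is of the order of $R_N$ for $N\le n<2N$.

\smallskip
\emph{The strategy.} Define
\[
a_N=\min\{1,\sqrt{NR_N}\},\qquad\eta_N=\frac{a_N}{\sum_{N'\le N}a_{N'}},\qquad\delta_N=\frac1{1+\sum_{N'<N}\eta_{N'}}.
\]
By the Abel--Dini theorem, $\sum_N\eta_N=\infty$. Hence $\eta_N\le1$ and $\delta_N\le1$ both tend to $0$, and both are $N^{o(1)}$. Moreover,
\[
\eta_N^2/N=O(R_N)\qquad\text{and}\qquad\delta_N-\delta_{2N}\le\eta_N\delta_N^2.
\]
Run the recursion $\hat z_n$ of Example \ref{ex:free} alongside $z_n$, and let
\[
A_N=\{\log\cosh d(z_N,\hat z_N)>\delta_N\}.
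\]
For $N\le n<2N$, use \eqref{strat} with
\[
w_n=N^{-3/4}\ \text{ on }A_N,\qquad w_n=\eta_N/N\ \text{ on }A_N^c.
\]
At time $0$, and in the finitely many blocks where $N^{-3/4}>\bar w$, leave $z_n$ unchanged. This strategy is c.i.d.

Fix $\theta$, and let $F_N$ be the event that a jump occurs at one of the times $N+1,\ldots,2N$. Call a sequence of events \emph{negligible} if their probabilities are $O(N^{-5/4})$. Such probabilities are $o(R_N)$. By Example \ref{ex:free}, $Q_\theta(d(\hat z_N,\theta)>N^{-1/8})=O(N^{-3/2})$. Since $\log\cosh$ is $1$-Lipschitz, outside a negligible event we have
\begin{equation}\label{proxy}
\bigl\lvert\log\cosh d(z_n,\hat z_n)-L_n\bigr\rvert\le N^{-1/8}\qquad\text{for }n=N\text{ and }n=2N.
\end{equation}

\textbf{Claim:} $A_{2N}\setminus F_N$ is negligible.

\smallskip
\textbf{Proof of the Claim:} By \eqref{proxy}, it suffices to show that $L_{2N}\le\delta_{2N}-N^{-1/8}$ on $F_N^c$, outside a negligible event.

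Consider first $A_N\setminus F_N$. Since $w_n\le2n^{-3/4}$ is square summable, \eqref{nojump} and \eqref{jump} give $\sup_nE_\theta(V_n^2)<\infty$. Iterating \eqref{nojump} over the block, with $k=2$ and $w_n=N^{-3/4}$, we get
\[
E_\theta\bigl(V_{2N}^21_{A_N\setminus F_N}\bigr)=O\bigl(e^{-\beta N^{1/4}}+N^{-3/2}\bigr).
\]
Recall that $V\ge\rho L$ and $\delta_{2N}=N^{o(1)}$. By Markov's inequality, $L_{2N}\le\delta_{2N}/2$ on $A_N\setminus F_N$, outside a negligible event. This is enough for large $N$.

Consider next $A_N^c\setminus F_N$. The martingale differences $W(z_n,X_{n+1})-E_\theta\{W(z_n,X_{n+1})\mid\F_n\}$ are bounded by $2$. By Azuma's inequality and a union bound, outside a negligible event, their sum over each subinterval of the block is at most $N^{7/8}$ in absolute value. So \eqref{cos} and \eqref{W} give, for large $N$ and all $N\le n<2N$,
\[
L_{2N}\le L_n-\frac{c_0\eta_N}N\sum_{j=n}^{2N-1}\bigl(1-e^{-2L_j}\bigr)+2N^{-1/8}.
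\]
If $L_n\le\delta_N/2$ for some such $n$, then $L_{2N}\le\delta_N/2+2N^{-1/8}$. Otherwise, every term of the sum is at least $\delta_N/2$. Taking $n=N$ and using \eqref{proxy}, we then obtain
\[
L_{2N}\le\delta_N-c_0\eta_N\delta_N/2+3N^{-1/8}.
\]
Since $\delta_N\to0$ and $\eta_N\delta_N=N^{o(1)}$, both bounds are eventually smaller than $\delta_N-\eta_N\delta_N^2-N^{-1/8}$. The latter is at most $\delta_{2N}-N^{-1/8}$, and the Claim follows.

\smallskip
\emph{Conclusion.} By the Claim, and by \eqref{jump} with $k=0$,
\[
Q_\theta(A_{2N})\le Q_\theta(F_N)+o(R_N)\qquad\text{and}\qquad Q_\theta(F_N)=O\bigl(R_N+N^{-1/2}Q_\theta(A_N)\bigr).
\]
As $R_{2N}/R_N\to1/2$, these relations imply $Q_\theta(A_N\cup F_N)=O(R_N)$.

Outside $A_N\cup F_N$, the total distance traveled in the block is $\eta_N$. If \eqref{proxy} also holds, then
\[
\max_{N\le n<2N}L_n\le\delta_N+N^{-1/8}+\eta_N,
\]
and the right side tends to $0$. Thus $Q_\theta(\max_{N\le n<2N}e_n>\epsilon)=O(R_N)$ for each $\epsilon>0$. Since $\sum_{N'\ge N}R_{N'}=O(R_N)$, summing over the blocks gives $r_n(\theta,\epsilon)=O(R_n)$.
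\end{proof}

\begin{ex}\textbf{(The last large error).}
The rate $R_n=1/\{n\log^b(n+1)\}$ is attainable if and only if $b\le2$. For another reading of the result, let $T_\epsilon$ be the last time at which $e_n>\epsilon$, so that $r_n(\theta,\epsilon)=Q_\theta(T_\epsilon\ge n)$. If $E_\theta(T_\epsilon^{1+\delta})<\infty$ for some $\delta>0$, the series \eqref{test} converges. So, for $\gamma\notin\{1,2\}$ and small $\epsilon$, a c.i.d.\ stable strategy which is consistent everywhere has no finite moment of $T_\epsilon$ of order larger than $1$, except at countably many $\theta$. For the Cauchy strategy \eqref{cauchy}, all moments of $T_\epsilon$ are finite at every $\theta$.
\end{ex}

\section{Questions for future work}

\begin{itemize}
\item For $\gamma\notin\{1,2\}$, we have determined optimal rates but not optimal constants. We do not know whether a strategy satisfying (i) and (ii) can be asymptotically efficient.
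\item The strategies of Theorem \ref{th:rec}(b) and Theorem \ref{th:test} store a counter and a second estimate, respectively. It is not clear whether this extra memory is needed. Also, the jumps of Lemma \ref{lem:corr} require a numerical quantile, and a closed form would be useful.
\item The constants in Lemma \ref{lem:jump} must degenerate as $\gamma\to1$. It would be interesting to describe the transition to the Cauchy case, and to treat skewed stable laws or an unknown $\gamma$.
\end{itemize}

\end{document}
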